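\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Extreme Copulas on Smooth Hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ghosh and Bhandari proved that extreme copulas are singular with respect to Lebesgue measure. We ask how far this remains true when Lebesgue measure is replaced by the area of a surface. For every $n\geq3$ we construct a $C^\infty$ graph over $[0,1]^{n-1}$ and a compact subset $D$ of it whose normalized area is the only $n$-dimensional copula supported on $D$. This copula is therefore extreme. The proportion of the graph filled by $D$ can be arbitrarily close to one, but not equal to one. The smoothness is also best possible: for $2\leq k\leq n-1$ and a log-convex Denjoy--Carleman class, all extreme copulas are singular with respect to all $k$-dimensional surfaces of the class if and only if the class is quasianalytic. As an application we show that, for $n\geq 3$, a unique optimal copula can be absolutely continuous on a hypersurface when the objective function is $C^\infty$, but not when it is real analytic.
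\end{abstract}

\section{Introduction}

When the marginals of a random vector are known and its dependence structure is not, the largest possible expectation of a bounded continuous function is attained at an extreme copula. So it is useful to know how widely an extreme copula can spread its mass. Ghosh and Bhandari [4] gave many extreme copulas which are absolutely continuous with respect to length on a union of segments. They also proved that every extreme copula is singular with respect to $n$-dimensional volume [4, Theorem 5.2]. The main step is that a copula whose density is positive on more than three quarters of a cube is not extreme [4, Lemma 5.1]. In this paper we study the dimensions between $1$ and $n$.

The earlier results suggest that singularity should persist on smooth surfaces of dimension at least two. Gladkov and Zimin [5, Theorem 7.1] proved it for the plane $x_3=x_1+x_2$. Optimal plans of high dimension appear in the work of Pass [11], together with examples of non-uniqueness, whereas the unique plans of Moameni and Pass [10] lie on finitely many graphs over one co-ordinate. Losert [9] found an extreme bivariate copula which has full support and is not concentrated on countably many graphs, but it is of course singular with respect to area. As far as we know, no extreme copula with an absolutely continuous part on a $C^\infty$ surface of dimension at least two has been given before.

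We show that such copulas exist even in codimension one. For $n\geq3$ and $0<\theta<1$ we find a compact set $K\subseteq[0,1]^{n-1}$ of measure $\theta$ and a $C^\infty$ function $f$ such that, for $X$ uniform on $K$, the law of $(X,f(X))$ is an extreme copula (Theorem 6.3). Thus on smooth hypersurfaces no constant below one can play the role of three quarters. The function $f$ can be taken in any non-quasianalytic Denjoy--Carleman class, for example in any Gevrey class of order greater than one. We also show that the example cannot be improved in either respect. The value $\theta=1$ is impossible even for $C^1$ surfaces, and the singularity theorem does hold on every quasianalytic surface of dimension at least two (Theorem 5.2). Finally, we find the same threshold for the objective function in the optimization problem of [4] with uniform marginals (Theorem 7.1).

The construction rests on the principle of Douglas [2] and Lindenstrauss [8] that extremality means approximation by sums of functions of one co-ordinate. Obtaining this approximation by infinitely many refinements is in the spirit of Losert [9] and, more closely, of Kun's construction of measurable graphs without circulations [7]. The new point is a refinement which is arbitrarily small in a smooth norm, loses arbitrarily little area, and keeps all the marginals exactly uniform.

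\section{Preliminaries}

We identify a copula with the probability that it induces.

\begin{defn}
An $n$-dimensional copula is a Borel probability on $[0,1]^n$ under which every co-ordinate is uniform on $[0,1]$. It is extreme if it is not the midpoint of two different copulas.
\end{defn}

Suppose $\nu$ is a non-zero signed measure with zero marginals and $|\nu|\leq CP$ for a copula $P$ and a constant $C$. Then $P\pm\nu/C$ are copulas, so $P$ is not extreme. All our necessary conditions come from this observation.

\begin{defn}
A weight sequence is a positive sequence $M=(M_j)_{j\geq0}$ with $M_0=1$ and $M_j^2\leq M_{j-1}M_{j+1}$. The Denjoy--Carleman class $C^M(U)$ consists of the $C^\infty$ functions $\psi$ on the open set $U$ such that, on each compact subset, $|\partial^\alpha\psi|\leq AB^{|\alpha|}M_{|\alpha|}$ for some $A,B$ and all $\alpha$. We call $M$ and its class quasianalytic if
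\[
\sum_{j\geq1}\frac{M_{j-1}}{M_j}=\infty .
\]
\end{defn}

The sequence $M_j=j!$ is quasianalytic and gives the real analytic functions. The Gevrey sequences $M_j=(j!)^s$, $s>1$, are not quasianalytic. Every weight sequence satisfies $M_iM_j\leq M_{i+j}$, so $C^M(U)$ is an algebra. The first derivatives of its members belong to the class of $(M_{j+1}/M_1)_j$, which is quasianalytic if $M$ is.

We use the Denjoy--Carleman theorem in the following form (apply [6, Theorem 1.3.8] on segments). \emph{If $M$ is quasianalytic, $U$ is convex, and $\psi\in C^M(U)$ vanishes with all its derivatives at one point, then $\psi\equiv0$.}

If a $C^1$ function vanishes on a measurable set, its gradient vanishes at the density points of that set, and so almost everywhere on it. By induction, all derivatives of a $C^\infty$ function vanish almost everywhere on its zero set. Hence a function of a quasianalytic class on a convex set either is identically zero or has a zero set of measure zero.

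In the other classes we need cut-off functions. For a $C^\infty$ function on $\R^d$ put
\[
\|\psi\|_M=\sup_\alpha\frac{\|\partial^\alpha\psi\|_\infty}{M_{|\alpha|}} .
\]
The functions of finite norm form a Banach space. The next lemma is classical, see e.g.\ [6, Section 1.3].

\begin{lem}
Let $M$ be non-quasianalytic, $V\subseteq\R^d$ open and $A\subseteq V$ compact. There is $\chi\in C_c^\infty(V)$ with $0\leq\chi\leq1$ and $\chi=1$ on $A$, such that $\|\chi(R\,\cdot)\|_M<\infty$ for every $R>0$.
\end{lem}

\begin{proof}
Put $b_j=M_{j-1}/M_j$. Choose a summable positive sequence $(a_j)_{j\geq 0}$ with $a_0=1$ and $a_j/b_j\to\infty$. Let $\beta$ be the density of $\sum_j a_jV_j$, where the $V_j$ are independent and uniform on $[-1,1]$. The derivative of the density of $a_jV_j$ is a measure of total variation $1/a_j$. So $\beta$ is smooth, has compact support, and
\[
\|\beta^{(j)}\|_\infty\leq\frac1{a_1\cdots a_j}=M_j\prod_{i=1}^j\frac{b_i}{a_i}=O(t^jM_j)\qquad\text{for every }t>0 .
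\]
Let $\chi$ be the convolution of the indicator of a small neighbourhood of $A$ with $\prod_i\rho^{-1}\beta(x_i/\rho)$, where $\rho$ is small. Then $\|\partial^\alpha\chi\|_\infty\leq C_t(t/\rho)^{|\alpha|}M_{|\alpha|}$ for every $t>0$. Take $t=\rho/R$.
\end{proof}

\section{Notations}

We write $\lambda^k$ for Lebesgue measure on $\R^k$, $\lambda=\lambda^1$, and $F_\#\mu$ for the image of a measure $\mu$ under a map $F$. Cubes of a grid are always closed.

A \emph{$k$-surface} is a set $\Sigma=F(U)$, where $U\subseteq\R^k$ is open and convex and $F=(F_1,\ldots,F_n):U\to\R^n$ is an injective $C^1$ map of rank $k$ everywhere. It is of class $C^\infty$ or $C^M$ if the $F_i$ are, and it is a \emph{hypersurface} if $k=n-1$. Its area measure $\sigma_\Sigma$ has the same null sets as $F_\#\lambda^k$. For $D\subseteq\Sigma$ of finite positive area, $\mathbb{U}(D)$ denotes the normalized area on $D$.

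The \emph{density of a copula $P$ on $\Sigma$} is the density $p:U\to[0,\infty)$ of the absolutely continuous part of the measure $B\mapsto P(F(B))$. Thus
\[
F_\#(p\,\lambda^k)\leq P ,
\]
and $P\perp\sigma_\Sigma$ iff $p=0$ almost everywhere.

A \emph{graph over one co-ordinate} is a Borel subset of $[0,1]^n$ on which some co-ordinate is injective.

\section{Sufficient Conditions}

The sufficient conditions in [4, Theorems 4.1--4.3] concern copulas supported on at most $n$ graphs over one co-ordinate. We first observe that such copulas cannot serve our purpose.

\begin{lem}
Let $\Sigma$ be a $k$-surface of class $C^\infty$ with $k\geq2$, and let $P\ll\sigma_\Sigma$ be a copula. Then $P$ gives mass zero to every graph over one co-ordinate.
\end{lem}

\begin{proof}
Suppose the $i$th co-ordinate is injective on $\mathcal G$, and let $Z=\{\nabla F_i=0\}$. By Sard's theorem (see e.g.\ [3, 3.4.3]) $\lambda(F_i(Z))=0$. As the $i$th marginal is uniform, $P(F(Z))=0$. Near a point outside $Z$ we can take $F_i$ as the first of $k$ local co-ordinates. The set $F^{-1}(\mathcal G)$ meets each level set of $F_i$ in at most one point, so it is null there by Fubini's theorem.
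\end{proof}

So we use a condition which does not mention graphs. It is a pointwise form of the easy half of the criterion in [2], [8].

\begin{thm}
Let $D\subseteq[0,1]^n$ be compact. Suppose that for every continuous $g$ on $D$ and every $\eps>0$ there are bounded Borel functions $u_i,v_i$ on $[0,1]$ with
\[
\Big|g(x)-\sum_{i=1}^nu_i(x_i)\Big|\leq\sum_{i=1}^nv_i(x_i)\quad\text{on }D,
\qquad\sum_{i=1}^n\int v_i\,d\lambda\leq\eps .
\]
Then at most one copula is supported on $D$, and such a copula is extreme.
\end{thm}

\begin{proof}
Every copula $P$ supported on $D$ satisfies $|\int g\,dP-\sum_i\int u_i\,d\lambda|\leq\eps$. Hence two such copulas give the same integral to every continuous function, and they are equal. If $P$ is the midpoint of two copulas, both are supported on $D$ and so both equal $P$.
\end{proof}

\section{Necessary Conditions}

In this section we find the limits within which an example has to lie. The proof of [4, Lemma 5.1] moves mass around the corners of rectangles. On a curved surface such closed configurations need not exist, and we use a compact operator instead. The use of compact conditional expectations to show that a space of sums is closed is familiar from additive regression, see e.g.\ [1].

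\begin{lem}
Let $k\geq2$. Let $F_1,\ldots,F_m$ be $C^1$ functions on a neighbourhood $V$ of $a\in\R^k$ whose gradients at $a$ are non-zero and pairwise linearly independent. Let $E$ be a Borel set which has $a$ as a density point. Then there is a bounded Borel function $h$, vanishing outside $E\cap V$ and not almost everywhere zero, such that $(F_i)_\#(h\lambda^k)=0$ for all $i$.
\end{lem}

\begin{proof}
Each $F_i$, and each pair $(F_i,F_j)$ with $i\neq j$, can be completed by linear functions to a system of $C^1$ co-ordinates near $a$. So, after shrinking $V$ to a small ball, there is a constant $C$ such that $\lambda(F_i(V))\leq C$ and
\begin{equation}\label{bounds}
(F_i,F_j)_\#(1_V\lambda^k)\leq C\lambda^2,\qquad
(F_i)_\#(1_{V\cap W}\lambda^k)\leq Cr^{k-1}\lambda
\end{equation}
for all $i\neq j$ and all balls $W$ of radius $r$.

First we remove the thin fibres. Put $E_0=E\cap V$ and $c=\lambda^k(E_0)/(2mC)$. Run through $i=1,\ldots,m$ cyclically, infinitely often. At step $l$ let $T_l$ be the set where the density of $(F_i)_\#(1_{E_l}\lambda^k)$ lies in $(0,c)$, and put $E_{l+1}=E_l\setminus F_i^{-1}(T_l)$. This removes measure at most $c\lambda(T_l)$, and the $i$th density is zero on $T_l$ from then on. Hence, up to null sets, the $T_l$ belonging to one index $i$ are disjoint subsets of $F_i(V)$. The total loss is at most $mcC$, so $E_*=\bigcap_lE_l$ has positive measure. The density $p_i$ of $(F_i)_\#(1_{E_*}\lambda^k)$ is the decreasing limit of the densities obtained just after the steps with index $i$. Therefore almost everywhere $p_i=0$ or $p_i\geq c$.

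Now define
\[
S:\bigoplus_{i=1}^mL^2(p_i\lambda)\to L^2(E_*),\qquad Su=\sum_iu_i\circ F_i .
\]
The $i$th component of $S^*\psi$ is the density of $(F_i)_\#(\psi\lambda^k)$ divided by $p_i$. In particular $S^*$ takes bounded functions to bounded functions. Let $p_{ij}$ be the density of $(F_i,F_j)_\#(1_{E_*}\lambda^k)$. Then $S^*S=I+T$, where
\[
(Tu)_i(s)=\sum_{j\neq i}\int\frac{p_{ij}(s,t)}{p_i(s)p_j(t)}\,u_j(t)\,p_j(t)\,dt .
\]
The kernels are bounded by $C/c^2$. So $T$ is compact and its range consists of bounded functions. By compactness $S^*S$ is bounded below on the orthogonal complement of its kernel, and hence $S$ has closed range.

The operator $S$ is not onto. Indeed, let $\psi$ be the indicator of $E_*\cap W$, where $W$ is a ball of radius $r$ meeting $E_*$ in positive measure. By \eqref{bounds},
\[
\|S^*\psi\|^2\leq mCc^{-1}r^{k-1}\|\psi\|^2 .
\]
As $k\geq2$ and $r$ is arbitrary, $S^*$ is not bounded below.

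So there is a bounded $\psi$ outside the range of $S$. Let $Su$ be its orthogonal projection on the range and put $h=\psi-Su$. Then $h\neq0$ and $S^*h=0$, which says that all the images of $h\lambda^k$ vanish. Finally $u=S^*\psi-Tu$ is bounded, and hence so is $h$.
\end{proof}

\begin{thm}
Let $P$ be an extreme copula, let $\Sigma=F(U)$ be a $k$-surface with $2\leq k\leq n$, and let $p$ be the density of $P$ on $\Sigma$.
\begin{enumerate}
\item[(i)] There is a dense open subset of $U$ on which $p=0$ almost everywhere.
\item[(ii)] If $\Sigma$ is of class $C^M$ with $M$ quasianalytic, then $P\perp\sigma_\Sigma$.
\end{enumerate}
\end{thm}

\begin{proof}
Call an open ball $V\subseteq U$ regular if each $\nabla F_i$ and each $\nabla F_i\wedge\nabla F_j$ vanishes either everywhere or nowhere on $V$. We claim that $p=0$ almost everywhere on a regular ball.

Otherwise $E=V\cap\{p>c\}$ has a density point $a\in V$ for some $c>0$. The $F_i$ with zero gradient are constant on $V$. Divide the others into classes with parallel gradients and pick one function from each class. If $F_j$ is in the class of $F_i$, use local co-ordinates whose first member is $F_i$. The other partial derivatives of $F_j$ vanish, so $F_j$ is a function of $F_i$ near $a$. Apply Lemma 5.1 to the chosen functions on a sufficiently small neighbourhood of $a$. The resulting $h$ has integral zero, and $(F_j)_\#(h\lambda^k)=0$ for all $j\leq n$. Thus $\nu=F_\#(h\lambda^k)$ is non-zero, has zero marginals, and satisfies $|\nu|\leq c^{-1}\|h\|_\infty P$. This contradicts extremality and proves the claim.

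A point which lies in no regular ball is on the boundary of the zero set of some $\nabla F_i$ or $\nabla F_i\wedge\nabla F_j$. These finitely many boundaries are closed and nowhere dense in $U$, which gives (i). In case (ii) the components of $\nabla F_i$ and $\nabla F_i\wedge\nabla F_j$ belong to a quasianalytic class. So each zero set is either $U$ or null, and the regular balls cover almost all of $U$.
\end{proof}

For $k=n$ and $F$ the identity, part (ii) is [4, Theorem 5.2]. Lemma 5.1 also tells us where on a hypersurface the mass can lie.

\begin{lem}
Let $n\geq3$ and let $p$ be the density of an extreme copula on the hypersurface $F(x)=(x,f(x))$, where $f$ is $C^1$. At almost every point of $\{p>0\}$ at most one partial derivative of $f$ is non-zero.
\end{lem}

\begin{proof}
If two partial derivatives are non-zero at a density point of $\{p>c\}$, $c>0$, then $x_1,\ldots,x_{n-1},f$ have pairwise independent gradients there. Lemma 5.1 gives a contradiction as above.
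\end{proof}

\section{A construction of extreme copulas on smooth hypersurfaces}

Throughout this section $n\geq3$, $d=n-1$, and $M$ is a non-quasianalytic weight sequence. Guided by Lemma 5.3, we start from the hyperplane $x_n=x_1$. We cut it into small pieces and translate each piece in the last co-ordinate by a tiny amount which records the value of a given function $g$. This value can then be read off from $x_1$ and $x_n$ additively. To join the pieces smoothly we need gaps between them. The first lemma makes such a gap without disturbing the marginals.

\begin{lem}
For $0<\eps<\frac14$ there are an open set $\Omega$ with $[\eps,1-\eps]^d\subseteq\Omega$ and $\overline\Omega\subseteq(0,1)^d$, and a $d$-dimensional copula with a density $q\leq1+\eps$ which vanishes on a neighbourhood of $\partial\Omega$.
\end{lem}

\begin{proof}
For a large integer $b$ take
\[
\Omega=\Big\{x\ \Big|\ \sum_{i=1}^d\big(x_i-\tfrac12\big)^{2b}<\big(\tfrac{1-\eps}2\big)^{2b}\Big\}.
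\]
Since $d\geq2$, every hyperplane $x_i=t$ meets $\partial\Omega$ in a $\lambda^{d-1}$-null set. Let $G$ be the closed $\rho$-neighbourhood of $\partial\Omega$. The measure of $G\cap\{x_i=t\}$ is upper semicontinuous in $t$ and decreases to $0$ as $\rho\downarrow0$. By Dini's theorem we can choose $\rho$ so that it is at most $\eps/(4d)$ for all $i$ and $t$.

For a bounded Borel function $\psi$ on $[0,1]^d$, let $\psi_i(x_i)$ be its integral over the other variables, and put
\[
L\psi(x)=\sum_{i=1}^d\psi_i(x_i)-(d-1)\int\psi\,d\lambda^d .
\]
Then $L\psi$ has the same marginals as $\psi$, and $\|L(1_G\psi)\|_\infty\leq\frac\eps2\|\psi\|_\infty$. So the equation $\psi=1+L(1_G\psi)$ has a solution with $\|\psi-1\|_\infty\leq\eps$. The function
\[
q=(1-1_G)\psi=1+L(1_G\psi)-1_G\psi
\]
lies between $0$ and $1+\eps$, vanishes on $G$, and has uniform marginals.
\end{proof}

\begin{defn}
Let $K\subseteq[0,1]^d$, let $f\in C^\infty(\R^d)$ map $[0,1]^d$ into $[0,1]$, and let $\Lambda$ be a positive rational. The triple $(K,f,\Lambda)$ is \emph{admissible} if
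\begin{enumerate}
\item[(a)] for some $m$, the set $K$ is a union of cubes of the grid of size $\frac1m$, and on each of these cubes $f(x)-x_1$ is a constant belonging to $\frac1m\Z$;
\item[(b)] the image of $\Lambda1_K\lambda^d$ under $x\mapsto(x,f(x))$ is a copula.
\end{enumerate}
\end{defn}

In (a) we may replace $m$ by any multiple. The triple $([0,1]^d,x_1,1)$ is admissible. The next lemma is the main step.

\begin{lem}
Let $(K,f,\Lambda)$ be admissible, $\Lambda^*>\Lambda$ rational, $g$ continuous on $[0,1]^d$, and $\eps,\zeta>0$. Then there is an admissible triple $(K^*,f^*,\Lambda^*)$ with $K^*\subseteq K$ and $\|f^*-f\|_M\leq\zeta$ such that
\begin{equation}\label{approx}
\big|g(x)-u(x_1)-w(f^*(x))\big|\leq\sum_{i=1}^dv(x_i)\qquad\text{for all }x\in K ,
\end{equation}
where $u,w$ are continuous on $[0,1]$ and $v\geq0$ is a bounded Borel function with $\int v\,d\lambda\leq\eps$.
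\end{lem}

\begin{proof}
Put $A=\|g\|_\infty+1$. Fix $\delta\in(0,\frac14)$ with $(1+\delta)\Lambda<\Lambda^*$ and $(1+4A)\delta\leq\eps$. Take $m$ in (a) so large that on each grid cube $Q$ of $K$ the function $g$ is within $\delta$ of a rational number $g_Q$. Then $|g_Q|\leq A$. Write the points of $Q$ as $x=a_Q+\xi/m$ with $\xi\in[0,1]^d$. By (a),
\[
f(x)=\frac{j(Q)+\xi_1}m\qquad\text{on }Q,
\]
for some $j(Q)\in\{0,\ldots,m-1\}$. Let $\mathcal Q_j$ be the family of cubes with $j(Q)=j$. It is non-empty by (b). Let $\bar g_j$ be the arithmetic mean of the $g_Q$ over $\mathcal Q_j$.

\emph{Step 1: the function $f^*$.} Take $\Omega$ and $q$ from Lemma 6.1 with $\delta$ in place of $\eps$. Choose $r>0$ so small that $\Omega\subseteq[3r,1-3r]^d$, that $q=0$ within distance $3r$ of $\partial\Omega$, and that $[\delta,1-\delta]^d$ has distance at least $r$ from $\partial\Omega$. By Lemma 2.1 choose a cut-off $\chi\in C_c^\infty(\Omega)$ which equals $1$ on $\{\xi\in\Omega\mid\dist(\xi,\partial\Omega)\geq r\}$. For a rational $\eta>0$ define
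\[
s_Q=\eta\,(g_Q-\bar g_{j(Q)}),\qquad
f^*(x)=f(x)+\frac1m\sum_Qs_Q\,\chi\big(m(x-a_Q)\big).
\]
The $s_Q$ are rational, and
\begin{equation}\label{balance}
\sum_{Q\in\mathcal Q_j}s_Q=0\qquad\text{for every }j .
\end{equation}
The difference $f^*-f$ is $\eta$ times a fixed function of finite norm. So we can fix $\eta$ with $\|f^*-f\|_M\leq\zeta$ and $\sum_Q|s_Q|<r$. On $Q$ we have
\[
f^*(x)=\frac{j(Q)+\xi_1+s_Q\chi(\xi)}m .
\]
If $\chi(\xi)\neq0$, then both $\xi_1$ and $\xi_1+s_Q\chi(\xi)$ lie in $[r,1-r]$. In particular $f^*$ maps $[0,1]^d$ into $[0,1]$.

\emph{Step 2: the approximation.} Let $\omega:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[r,1-r]$, and equal to $0$ at $0$ and $1$. For $0\leq j<m$ and $t\in[0,1]$ put
\[
u\Big(\frac{j+t}m\Big)=-\frac t\eta\,\omega(t),\qquad
w\Big(\frac{j+t}m\Big)=\Big(\bar g_j+\frac t\eta\Big)\omega(t).
\]
These functions are continuous. For $x\in Q\in\mathcal Q_j$ we get
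\[
u(x_1)+w(f^*(x))=
\begin{cases}
\bar g_j+(g_Q-\bar g_j)\chi(\xi)&\text{if }\chi(\xi)\neq0,\\
\bar g_j\,\omega(\xi_1)&\text{if }\chi(\xi)=0 .
\end{cases}
\]
This is always at most $A$ in absolute value, and it equals $g_Q$ when $\xi\in[\delta,1-\delta]^d$. Hence \eqref{approx} holds with
\[
v(t)=\delta+2A\cdot1_{\{\dist(mt,\Z)<\delta\}},\qquad\int v\,d\lambda=(1+4A)\delta\leq\eps .
\]

\emph{Step 3: restoring the marginals.} We now find a density $p\leq(1+\delta)\Lambda$ on $K$ which avoids the gaps and whose image under $x\mapsto(x,f^*(x))$ is exactly a copula. Let $Y$ have density $q$. Let $V_Q$, one for each cube of $K$, be uniform on $[0,1]$, with all these variables independent. Put
\[
T=\sum_Qs_QV_Q,\qquad T_Q=T-s_QV_Q .
\]
Let $Y^Q$ be obtained from $Y$ by adding $T_Q$ to the first co-ordinate modulo $1$. A cyclic shift of a copula is a copula (compare [4, Example 4.4]). So $Y^Q$ has uniform marginals and a density $q_Q\leq1+\delta$.

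Almost surely $Y^Q$ has distance at least $2r$ from $\partial\Omega$, and it lies in $\Omega$ iff $Y$ does. When no reduction modulo $1$ occurs, this holds because $|T_Q|<r$ and $\dist(Y,\partial\Omega)\geq3r$. When a reduction occurs, the first co-ordinates of both points are within $r$ of $\{0,1\}$, while $\Omega\subseteq[3r,1-3r]^d$. Therefore
\[
Z^Q:=Y_1^Q+s_Q\chi(Y^Q)=Y_1^Q+s_Q1_\Omega(Y).
\]
As $Y_1^Q$ is uniform and $V_Q$ is independent of $(Y,T_Q)$, for every $\psi\in C^1(\R)$ we have
\[
\begin{split}
\E\,\psi(Z^Q)-\int_0^1\psi\,d\lambda
&=\E\Big[1_\Omega(Y)\big(\psi(Y_1+T_Q+s_Q)-\psi(Y_1+T_Q)\big)\Big]\\
&=s_Q\,\E\big[1_\Omega(Y)\,\psi'(Y_1+T_Q+s_QV_Q)\big]\\
&=s_Q\,\E\big[1_\Omega(Y)\,\psi'(Y_1+T)\big].
\end{split}
\]
The last expectation does not depend on $Q$. By \eqref{balance}, the average of the laws of the $Z^Q$ over $Q\in\mathcal Q_j$ is exactly the uniform law on $[0,1]$.

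Define $p(x)=\Lambda q_Q(\xi)$ on $Q$ and $p=0$ outside $K$. On each cube, $p$ has the same $d$ marginals as the constant $\Lambda$. All cubes carry the same mass, so $f^*$ spreads the mass of the cubes of $\mathcal Q_j$ uniformly over $[\frac jm,\frac{j+1}m]$, as $f$ did before. By (b), the image of $p\lambda^d$ under $x\mapsto(x,f^*(x))$ is a copula.

\emph{Step 4: the set $K^*$.} Take a multiple $m'$ of $m$ such that $\sqrt d\,m/m'<r$ and every $s_Q/m$ belongs to $\frac1{m'}\Z$. Let $\mathcal R$ be the family of cubes of the grid of size $\frac1{m'}$ on which $p$ has positive integral. Each $R\in\mathcal R$ lies in some $Q$. In the co-ordinates $\xi$ it has diameter less than $r$ and contains a point at distance at least $2r$ from $\partial\Omega$. So $\chi$ is identically $0$ or identically $1$ on it, and $f^*-x_1$ is a constant from $\frac1{m'}\Z$ on $R$.

It follows that each of $x_1,\ldots,x_d,f^*$ maps the uniform distribution on $R$ to the uniform distribution on a grid interval. Consider densities which equal a constant $p_R$ on each $R\in\mathcal R$ and vanish elsewhere. Such a density gives a copula iff every grid interval, in each of the $n$ co-ordinates, receives mass $1/m'$. This is a finite linear system with rational coefficients. By Step 3 the averages of $p$ over the cubes solve it, and they lie in $(0,\Lambda^*)$. The rational solutions of a rational system are dense among its real solutions. So there is a solution of the form $p_R=\Lambda^*l_R/N$ with integers $0<l_R<N$.

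Divide each $R$ into $N^d$ equal cubes, indexed by $(i_1,\ldots,i_d)\in\{0,\ldots,N-1\}^d$. Keep those for which the remainder of $i_1+i_2$ modulo $N$ is less than $l_R$, and let $K^*$ be the union of all the cubes kept. If any one index is fixed, the proportion kept is $l_R/N$. Thus $\Lambda^*1_{K^*\cap R}$ has the same $d$ marginals as $p_R1_R$. It also has the same image under $f^*$, because $f^*-x_1$ is constant on $R$. Hence $(K^*,f^*,\Lambda^*)$ is admissible.
\end{proof}

\begin{thm}
Let $n\geq3$, let $M$ be a non-quasianalytic weight sequence, and let $0<\theta<1$ and $\zeta>0$. There are a function $f\in C^M(\R^{n-1})$ with $\|f-x_1\|_M\leq\zeta$, mapping $[0,1]^{n-1}$ into $[0,1]$, and a compact set $K\subseteq[0,1]^{n-1}$ of measure $\theta$, such that for
\[
D=\{(x,f(x))\mid x\in K\}
\]
the following hold.
\begin{enumerate}
\item[(i)] $\mathbb U(D)$ is a copula. It is the law of $(X,f(X))$ for $X$ uniform on $K$.
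\item[(ii)] It is the only copula supported on $D$, and it is extreme.
\item[(iii)] It gives mass zero to every graph over one co-ordinate.
\end{enumerate}
\end{thm}

\begin{proof}
Let $(g_l)_{l\geq1}$ be a sequence in $C([0,1]^d)$ every tail of which is dense. Choose rationals $1=\Lambda_0<\Lambda_1<\cdots$ converging to $1/\theta$. Start from $(K_0,f_0,\Lambda_0)=([0,1]^d,x_1,1)$. At step $l$ apply Lemma 6.2 with $\Lambda_l$, $g_l$, $\eps=1/l$ and a number $\zeta_l$. We obtain $(K_l,f_l,\Lambda_l)$ and $u_l,w_l,v_l$. Here $\zeta_1=\zeta/2$, and after step $l$ we choose $\zeta_{l+1}\leq\zeta_l/2$ so small that
\[
|z-z'|\leq2\zeta_{l+1}\quad\Longrightarrow\quad|w_l(z)-w_l(z')|\leq\frac1l .
\]
Then $f_l$ converges to a function $f$ with $\|f-f_l\|_M\leq2\zeta_{l+1}$ for all $l\geq0$. The set $K=\bigcap_lK_l$ is compact and has measure $\lim_l1/\Lambda_l=\theta$.

We have $\Lambda_l1_{K_l}\to\theta^{-1}1_K$ in $L^1$ and $f_l\to f$ uniformly. So the law of $(X,f(X))$ is a weak limit of copulas, and hence a copula. On $K$ every $\nabla f_l$ equals $(1,0,\ldots,0)$, and therefore so does $\nabla f$. The area element of the graph is thus the constant $\sqrt2$ over $K$. This proves (i).

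By \eqref{approx} and the choice of $\zeta_{l+1}$,
\begin{equation}\label{final}
\big|g_l(x)-u_l(x_1)-w_l(f(x))\big|\leq\frac1l+\sum_{i=1}^dv_l(x_i)\qquad\text{for all }x\in K ,
\end{equation}
where $\int v_l\,d\lambda\leq1/l$. A continuous function on $D$ is a continuous function of $x\in K$, so it is a uniform limit of a subsequence of $(g_l)$. Theorem 4.2 now gives (ii), and Lemma 4.1 gives (iii).
\end{proof}

When $\zeta$ is small, the proportion of the graph over $[0,1]^{n-1}$ filled by $D$ is close to $\theta$. By Theorem 5.2(i) we cannot take $\theta=1$, even with $f$ only $C^1$. Notice also that by \eqref{final} the functions $u(x_1)+w(f(x))$ are dense in $L^1(K)$, although $x_1$ and $f$ have the same gradient at every point of $K$.

We can now say exactly for which classes the singularity theorem extends.

\begin{cor}
Let $2\leq k\leq n-1$ and let $M$ be a weight sequence. Every extreme $n$-dimensional copula is singular with respect to the area of every $k$-surface of class $C^M$ iff $M$ is quasianalytic.
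\end{cor}

\begin{proof}
One direction is Theorem 5.2(ii). For the other, apply Theorem 6.3 in dimension $k+1$ and take the law of $(X,f(X),X_1,\ldots,X_1)$, with $n-k-1$ copies of $X_1$. It is absolutely continuous on a $k$-surface of class $C^M$. It is the only copula supported on the corresponding copy of $D$, so it is extreme.
\end{proof}

Like the permutation copulas of [4], our examples approximate every copula.

\begin{cor}
Let $n\geq3$. The extreme copulas of the form $\mathbb U(D)$, with $D$ a compact subset of positive area of a $C^\infty$ hypersurface, are weakly dense in the set of all $n$-dimensional copulas.
\end{cor}

\begin{proof}
By [4, Theorem 6.1] permutation copulas are dense. Each of them gives mass $1/m$ to $m$ cubes of the grid of size $1/m$, one in each layer of each co-ordinate, and by subdividing we may take $m$ as large as we like. Divide each of these cubes into $4^n$ equal cubes. Select the four with indices $(i,\tau_i,i,\ldots,i)$, where $(\tau_0,\tau_1,\tau_2,\tau_3)=(1,3,0,2)$. In each selected cube put a scaled copy, of mass $1/(4m)$, of the copula of Theorem 6.3.

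The result is a copula, and it is the normalized area of the union of the copies. Any copula supported on this union has uniform marginals inside each selected cube. By Theorem 6.3(ii) there is only one such copula, so it is extreme. The projections of the selected cubes on the first two co-ordinates are pairwise disjoint. Hence the $4m$ graphs can be joined by cut-off functions into one $C^\infty$ graph. The new distribution function agrees with that of the permutation copula on the grid of size $1/m$, so they differ by at most $2n/m$ everywhere.
\end{proof}

\section{Application}

Consider the optimization problem of [4, Section 7] with uniform marginals,
\[
m(g)=\max\Big\{\int g\,dP\ \Big|\ P\text{ is an $n$-dimensional copula}\Big\}.
\]
One might expect that an optimal copula with a density on a hypersurface can always be rearranged along it, so that it is never the only optimal copula. We show that this depends on the regularity of $g$, with the same threshold as before. In part (ii) below the hypersurface is only assumed to be $C^1$.

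\begin{thm}
Let $n\geq3$ and let $M$ be a weight sequence.
\begin{enumerate}
\item[(i)] If $M$ is not quasianalytic, there is $g\in C^M(\R^n)$ whose only optimal copula is the copula $\mathbb U(D)$ of Theorem 6.3.
\item[(ii)] Let $M$ be quasianalytic and let $g$ be of class $C^M$ on an open cube containing $[0,1]^n$. If the optimal copula is unique, then it is singular with respect to the area of every $C^1$ hypersurface.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Write $\R^n\setminus D$ as a union of closed balls $B_1,B_2,\ldots$. By Lemma 2.1 take cut-offs $\chi_j$ which equal $1$ on $B_j$ and vanish on $D$. Then $g=-\sum_j2^{-j}\chi_j/\|\chi_j\|_M$ is in $C^M(\R^n)$, vanishes on $D$, and is negative elsewhere. So the optimal copulas are those supported on $D$, and Theorem 6.3(ii) applies.

(ii) The unique optimal copula $P$ is extreme. Suppose it is not singular with respect to the area of some $C^1$ hypersurface. After permuting the co-ordinates, a piece on which the density is not almost everywhere zero is the graph of a $C^1$ function $f$. Write points as $(t,y,z)\in\R\times\R^{n-2}\times\R$. By Lemma 5.3 and a further permutation, there is a compact set $E\subseteq\R^{n-1}$ of positive measure on which the density is bounded away from zero and $\nabla_yf=0$. We may assume that the graph over $E$ lies in the support of $P$. We will show that on a part of $E$ of positive measure $f$ depends only on $t$.

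Put $G=\partial g/\partial t$. The copula $P$ is an optimal coupling of the law of $t$ and the law of $b=(y,z)$. For a continuous objective on a compact set, the support of an optimal coupling is cyclically monotone [12, Theorem 5.10]. In particular any two of its points satisfy
\[
g(t,b)+g(t',b')\geq g(t',b)+g(t,b').
\]
For $t<t'$ this says that $\int_t^{t'}\big(G(s,b')-G(s,b)\big)\,ds\geq0$. If $|\partial G/\partial t|\leq L$ on $[0,1]^n$, we obtain
\[
G(t,b)+Lt\leq G(t',b')+Lt' .
\]
So the intervals spanned by the values of $G+Lt$ on different $t$-sections of the support have disjoint interiors. Hence, for all but countably many $t$, the function $G$ equals a constant $\gamma(t)$ on the $t$-section of the support.

Some partial derivative of $G$ in the variables $b$ is not identically zero. Otherwise $g$ is a function of $t$ plus a function of $b$. In that case, for $X$ with law $P$, the vectors $(X_2,X_2,\ldots,X_n)$ and $(1-X_2,X_2,\ldots,X_n)$ give two different optimal copulas. By quasianalyticity this partial derivative is non-zero almost everywhere. Therefore, for almost every $t\in[0,1]$, the function
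\[
\Gamma(y,z)=G(t,y,z)-\gamma(t)
\]
is not identically zero and satisfies $\Gamma(y,f(t,y))=0$ on the section $E_t$.

Fix such a $t$. Differentiate the last identity repeatedly at density points of $E_t$, using $\nabla_yf=0$. We get
\[
(\partial_y^\alpha\Gamma)(y,f(t,y))=0\qquad\text{for all $\alpha$ and almost all }y\in E_t .
\]
For these $y$ the Denjoy--Carleman theorem gives $\Gamma(\,\cdot\,,f(t,y))\equiv0$. Choose $y_0$ with $\Gamma(y_0,\cdot)\not\equiv0$. This function has only finitely many zeros in $[0,1]$, since all its derivatives would vanish at a limit point of zeros. Thus, outside a null set, $f(t,\cdot)$ takes only finitely many values on $E_t$.

Let $\varphi(t)$ be the essential supremum of $f(t,\cdot)$ on $E_t$, with $\varphi(t)=0$ if $E_t$ is null. By Fubini's theorem $\varphi$ is Borel and $E'=\{(t,y)\in E\mid f(t,y)=\varphi(t)\}$ has positive measure. Apply Lemma 5.1 to $E'$ and the $n-1$ co-ordinate functions. The resulting measure $h\lambda^{n-1}$ has zero marginals. Its image under $f$ is also zero, because $f=\varphi(t)$ on $E'$. Its image on the graph is therefore a non-zero signed measure with zero marginals which is dominated by a multiple of $P$. This contradicts the extremality of $P$.
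\end{proof}

\section{References}

\begin{description}
\item[{[1]}] \textsc{L. Breiman, J. H. Friedman}: Estimating optimal transformations for multiple regression and correlation. J. Amer. Statist. Assoc. 80, 580--598, 1985.
\item[{[2]}] \textsc{R. G. Douglas}: On extremal measures and subspace density. Michigan Math. J. 11, 243--246, 1964.
\item[{[3]}] \textsc{H. Federer}: Geometric Measure Theory. Springer, 1969.
\item[{[4]}] \textsc{P. P. Ghosh, S. K. Bhandari}: Characterization of extreme copulas. arXiv:1709.02472, 2017.
\item[{[5]}] \textsc{N. A. Gladkov, A. P. Zimin}: An explicit solution for a multimarginal mass transportation problem. arXiv:1809.08554, 2018.
\item[{[6]}] \textsc{L. H\"ormander}: The Analysis of Linear Partial Differential Operators I, 2nd edn. Springer, 1990.
\item[{[7]}] \textsc{G. Kun}: The measurable Hall theorem fails for treeings. arXiv preprint, 2021.
\item[{[8]}] \textsc{J. Lindenstrauss}: A remark on extreme doubly stochastic measures. Amer. Math. Monthly 72, 379--382, 1965.
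\item[{[9]}] \textsc{V. Losert}: Counter-examples to some conjectures about doubly stochastic measures. Pacific J. Math. 99, 387--397, 1982.
\item[{[10]}] \textsc{A. Moameni, B. Pass}: Solutions to multi-marginal optimal transport problems concentrated on several graphs. arXiv:1507.05923, 2015.
\item[{[11]}] \textsc{B. Pass}: On the local structure of optimal measures in the multi-marginal optimal transportation problem. arXiv:1005.2162, 2010.
\item[{[12]}] \textsc{C. Villani}: Optimal Transport: Old and New. Springer, 2009.
\end{description}

\end{document}
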